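# Relating Identification to Estimation in Large Structural Causal Models: A Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural causal models identify the same effects as the do-calculus, and graph neural networks (GNN) have been proposed for carrying this ability to large systems. We ask whether identifiable effects can be estimated at scale under hidden confounding. For diagrams with $n$ variables, degree $\Delta$ and uniformly positive mechanisms, the answer changes with the strength $\beta$ of the mechanisms. If $\beta\le c/\Delta^2$, every identifiable effect on an outcome can be estimated to accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ rounds of message passing from $\mathrm{poly}(1/\varepsilon)$ samples. These bounds do not depend on $n$, the number of treatments or the size of the confounded components. If $\beta\ge C/\sqrt\Delta$, an identifiable effect of one binary variable on another can require $\exp(\Omega(\sqrt{n/\log n}))$ samples at constant accuracy. In that regime even back-door adjustment is computationally infeasible, provided one-way functions exist.

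## 1 Introduction

Identification theory tells us which causal questions can be answered from a diagram and an exactly known distribution. Machine learning hopes to answer them from finite data, in systems with very many variables. Xia et al. (2021) showed that neural causal models (NCM) identify exactly the effects that the do-calculus does. Zečević et al. (2021) related structural causal models (SCM) to GNN and defined interventions inside a message-passing layer. They left optimization and larger systems open.

Behind both issues lies one question: *on a large sparse diagram, can an identifiable effect be estimated with feasible amounts of data and computation?* Without hidden confounders it can, by learning one positive mechanism at a time. With them, the general guarantees we know of grow exponentially with the size of the confounded components. A diagram of degree two can already consist of one such component.

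We show that the answer undergoes a phase transition. Our contributions are: (1) an interventional layer that is exact under hidden confounding and, for weak mechanisms, stable however often it is applied; (2) a local estimator for all identifiable interventional distributions in that regime, trained by convex optimization; (3) a stretched-exponential sample lower bound for stronger mechanisms, valid for every estimator; (4) a cryptographic lower bound for back-door adjustment and for training NCM.

## 2 Background and Related Work

We first fix notation and review message passing, identification and finite-sample results.

**Notation.** A diagram $G$ has vertices $V=\{1,\dots,n\}$, numbered in a topological order, with directed and bidirected edges. Degree and distance $d(\cdot,\cdot)$ refer to the skeleton, which contains both kinds of edge. A *cluster* is a nonempty set connected by bidirected edges, and a *district* is a maximal cluster. A *patch* is a nonempty set connected in the skeleton. We write $C^+=C\cup\mathrm{pa}(C)$, $R_{\le v}=\{y\in R:y\le v\}$, and $\|\cdot\|$ for the supremum norm. In degree $\Delta\ge2$, at most $(e\Delta)^{j-1}$ patches of size $j$ contain a given vertex (Borgs et al., 2013).

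**Graph Neural Networks.** A message-passing layer computes $\mathbf h_i=\phi(\mathbf d_i,\bigoplus_{j\sim i}\psi(\mathbf d_i,\mathbf d_j))$ (Gilmer et al., 2017). With node identifiers and unrestricted $\phi,\psi$, a stack of $L+1$ layers can compute any function of the labelled ball of radius $L$ (Loukas, 2020). We use GNN in this sense.

**Causal Inference.** An SCM has independent latent variables $U$ with arbitrary ranges. It draws each finite-valued $X_v$ from a kernel $k_v(x_v\mid x_{\mathrm{pa}(v)},u)$, which may ignore some arguments. Variables that read a common latent are joined by a bidirected edge. A query is identifiable if all SCM with diagram $G$ and the same positive observational law agree on it.

Call $w\in R$ *deletable* if it has no child in its own district of $G[R]$. A *deletion sequence* removes deletable vertices one at a time.

**Fact 1** (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). *Let $R$ consist of $A$ and its ancestors in $G[V\setminus T]$. Then $P(x_A\mid do(x_T))$ is identifiable if and only if every district of $G[R]$ can be reached from $V$ by a deletion sequence.*

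The usual statement alternates between passing to ancestors and passing to a district. Both steps are deletions in reverse topological order; compare the fixing operation of Richardson et al. (2023). A deletable vertex stays deletable when others are removed, so a sequence can be found greedily.

**Finite Samples.** Acharya et al. (2018) learn causal models from experiments, and Bhattacharyya et al. (2020, 2022) learn interventional distributions from observations. These results assume bounded in-degree and bounded districts. Schulman and Srivastava (2016) found diagrams where identification has condition number $\Omega(\exp(n^{0.49}))$; see also Gordon et al. (2021). A condition number compares two errors that may both be tiny, so it does not by itself give a sample lower bound at fixed accuracy. Robins and Ritov (1997) and D'Amour et al. (2021) study obstacles caused by unrestricted high-dimensional covariates. We ask what remains when every mechanism is small and positive.

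**Techniques.** Our upper bound draws on the cluster-expansion induction of Dobrushin (1996), high-temperature decimation (Israel, 1981) and analytic interpolation (Barvinok, 2016). Our lower bounds use the napkin graph (Pearl and Mackenzie, 2018), one-time pads and noisy majority circuits (von Neumann, 1956; Makur et al., 2020). The computational bound combines the Robins–Ritov argument with pseudorandom functions, which Kearns et al. (1994) used against distribution learning.

## 3 The GNN-SCM Connection under Hidden Confounding

We measure a mechanism by how much its inputs can change the probability of an output.

**Definition 1 (Strength.)** *A $(\Delta,\delta,\beta)$-model is an SCM whose diagram has degree at most $\Delta$ and whose kernels satisfy, for all arguments,*
$$\delta\le k_v(a\mid x,u)\le(1+\beta)\,k_v(a\mid x',u').$$

Districts and latent ranges are unrestricted. We fix the unoptimized constants
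$$\beta_0=10^{-7}\Delta^{-2},\qquad \rho=\frac1{7000\Delta},\qquad \lambda=2^{1/(\Delta+1)}.$$
In Sections 3 and 4 we assume $\beta\le\beta_0$. There, $K$ and $c$ denote positive constants depending only on $\Delta$ and $\delta$.

Let $\pi_v$ be any distribution within a factor $1+\beta_0$ of the marginal of $X_v$, and let $E_v$ average $x_v$ under $\pi_v$. Then $h_v=k_v/\pi_v-1$ satisfies $|h_v|\le3\beta_0$ and $E_vh_v=0$. Put
$$Z_R(x)=\mathbb E_U\prod_{v\in R}(1+h_v),\qquad f_v^R=\log Z_{R_{\le v}}-\log Z_{R_{<v}}.$$
Then
$$P(x_R\mid do(x_{V\setminus R}))=\prod_{v\in R}\pi_v(x_v)\,e^{f_v^R(x)},\tag{1}$$
and each factor is a distribution for $x_v$ given $x_{<v}$. The data reveal the $f_v^V$, whereas a query needs the $f_v^R$. Both are nearly local.

**Proposition 1 (Local Expansion.)** *There are functions $\Phi_C(x_{C^+})$, one per cluster, with $\|\Phi_C\|\le\rho^{|C|}/\Delta$, such that for all $R$ and $v\in R$,*
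$$f_v^R=\sum_{C\subseteq R,\ \max C=v}\Phi_C .$$

All proofs are in the Appendix. The individual $\Phi_C$ need not be identifiable, so we need an operation that works for any decomposition of the observed conditionals.

An *array* $\mathbf f$ assigns a function $f_I(x_I)$ to every patch $I$. Its *node sums* are $f_v=\sum_{\max I=v}f_I$. It is *admissible* if $f_I=\sum_{C:\,C^+=I}\varphi_C$ for real functions $\varphi_C(x_{C^+})$ with $\|\varphi_C\|\le\rho^{|C|}/\Delta$. The *true array* has $\varphi_C=\Phi_C$.

**Definition 2 (Interventional Layer.)** *Let $w$ be deletable in the current vertex set, with district $S$. Put $\mathcal I=\{I:w\in I,\ \max I\in S\}$ and*
$$H_B=\sum_{I\in\mathcal I,\ I\subseteq B}(f_I-E_wf_I),\qquad N_I=\sum_{B\subseteq I}(-1)^{|I\setminus B|}\log E_we^{H_B}.$$
*The layer for $w$ replaces $f_I$ by $E_wf_I$ for $I\in\mathcal I$, and then adds $N_I$ to the entry at every patch $I$.*

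If $w$ is unconfounded, the layer changes only the node sum of $w$, which for the true array becomes zero. This corresponds to the mutilation of Zečević et al. (2021). Otherwise it also passes corrections to the district of $w$.

Call a distribution $P$ *spread* if $P(x_B\mid x_{V\setminus B})\ge\delta^{(\Delta+2)|B|}$ for all $B$ and $x$. The observational law is spread, because $x_B$ has at most $\delta^{-|B|}$ values and enters at most $(\Delta+1)|B|$ kernels. Its marginals are spread as well.

**Theorem 1 (Stable Identification.)** *Fix a deletion sequence from $V$ to $R$. For $v\in R$, let $\mathrm{Out}_v(\mathbf f)$ be the node sum after applying its layers to $\mathbf f$. The layers are well defined on admissible arrays, and:*

*(a) For the true array, $\mathrm{Out}_v=f_v^R$.*

*(b) The output entry at $I$ depends only on input entries at subsets of $I$. Discarding patches of size above $r$ changes $\mathrm{Out}_v$ by at most $\lambda^{-r}$.*

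*(c) For admissible $\mathbf f,\mathbf g$ and spread $P$,*
$$\|\mathrm{Out}_v(\mathbf f)-\mathrm{Out}_v(\mathbf g)\|\le K\Big(\sum_y\mathbb E_P|f_y-g_y|\Big)^{c}.$$

The constants do not depend on the length of the sequence. Part (c) also turns an average error into a uniform one, which matters because interventions visit configurations that are exponentially rare in the data.

## 4 GNN-based Causal Inference at Any Scale

Theorem 1 reduces causal estimation to one regression per node.

**Algorithm 1 (Local Causal Inference).**

*Input:* $G$, observational samples and an identifiable query $P(x_A\mid do(x_T))$.

*Parameters:* $r,s$. Let $V_0,V_1,V'$ be the balls around $A$ of radii $r$, $2r$ and $2r+s$.

1. For $v\in V'$, let $\pi_v$ be the empirical marginal in the first half of the samples.
2. For $y\in V_1$, minimize the mean of $E_ye^{g}-g$ over the second half. Here $g=\sum_C\varphi_C(x_{C^+})$, the sum runs over clusters with $\max C=y$ and $|C|\le s$, and $\|\varphi_C\|\le\rho^{|C|}/\Delta$.
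3. Let $R$ consist of $A$ and its ancestors in $G[V'\setminus T]$. For each district $D$ of $G[R]$, apply to the fitted array the layers of a deletion sequence from $V'$ to $D$. Keep only patches inside $V_1$ of size at most $r$. Record the node sums $\hat f_v$ for $v\in D\cap V_0$.
4. Return the following sampler. Fix $x_T$, and fix the other variables outside $R$ arbitrarily. Visit $v\in R$ in order, drawing $x_v$ proportionally to $\pi_ve^{\hat f_v}$ if $v\in V_0$ and from $\pi_v$ otherwise. Output $x_A$.

**Theorem 2 (Estimation at Any Scale.)** *Fix $\Delta$ and $\delta$. Consider any $(\Delta,\delta,\beta_0)$-model, any identifiable query $P(x_A\mid do(x_T))$ and any $\varepsilon\in(0,\frac12)$. With suitable $r,s=O(\log(|A|/\varepsilon))$, Algorithm 1 uses $(|A|/\varepsilon)^K$ samples and arithmetic operations. With probability at least $0.9$, its sampler is within total variation distance $\varepsilon$ of the query.*

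The algorithm reads the graph and the data only on $V'$. For a single outcome it is therefore a GNN of depth $O(\log(1/\varepsilon))$. Each node starts with its number, its incident edges, its data column and its intervention value. For $A=V\setminus T$, the algorithm learns the whole interventional distribution in polynomial time, with no bound on districts or on $|T|$. The only optimization is step 2, which is convex.

## 5 Identifiability without Estimation

One might hope that sparsity and positivity suffice, and that the bound on $\beta$ is an artifact of the proof. This is false. For variables $X,Y$ with values $\pm1$, let
$$\mathrm{ATE}=P(Y{=}1\mid do(X{=}1))-P(Y{=}1\mid do(X{=}{-1})).$$
In this section $C$ is an absolute constant, and $c>0$ may depend on $\beta$.

**Theorem 3 (Identifiable but not Estimable.)** *Let $\beta\in(0,1]$ and $\Delta\ge C/\beta^2$. For infinitely many $n$ there is a diagram on $n$ binary variables in which $P(y\mid do(x))$ is identifiable, together with two $(\Delta,\frac13,\beta)$-models whose effects and observational laws satisfy*
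$$\mathrm{ATE}_0=0,\qquad \mathrm{ATE}_1\ge\beta^2/18,\qquad \mathrm{TV}(P_0,P_1)\le e^{-c\sqrt{n/\log n}}.$$
*Any estimator with error at most $\beta^2/40$ with probability $2/3$ in both models needs at least $\frac13e^{c\sqrt{n/\log n}}$ samples.*

For $\beta=0.06$, every variable takes each value with probability between 49% and 51%, whatever its causes are. The degree is constant, the diagram is known, and the effect is identifiable. Still, no architecture can estimate it from polynomially many samples.

Even when the samples suffice, computation can fail.

**Theorem 4 (Hardness of Adjustment.)** *Let $\beta,\Delta$ be as above. Assume that one-way functions secure against polynomial-size circuits exist. For infinitely many $n$ there are a diagram $G_n$ with a back-door set for $(X,Y)$, and a fixed arrangement of latent fair bits, with the following property. Over all binary $(\Delta,\frac13,\beta)$-models with this structure:*

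*(a) $O(n\varepsilon^{-2}\log(n/\varepsilon))$ samples suffice to estimate the ATE within $\varepsilon$ with probability $2/3$;*

*(b) no polynomial-time estimator attains error $\beta^2/40$ with probability $2/3$.*

**Corollary 1 (NCM Training Limitation.)** *Under the same assumption, no polynomial-time learner can fit all these models within total variation $\beta^2/2000$, with probability $0.9$, by an SCM with diagram $G_n$ whose latents and mechanisms can be sampled efficiently.*

This covers every architecture and optimizer that respects the diagram and runs in polynomial time.

## 6 Conclusions and Future Work

Below strength $c/\Delta^2$, local message passing estimates every identifiable interventional distribution at a cost that depends only on the number of outcomes and the accuracy (Theorem 2). Above $C/\sqrt\Delta$, identifiability guarantees neither statistical nor computational feasibility (Theorems 3 and 4).

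We have not located the transition within this window, nor shown that it is sharp. The threshold for noisy computation (Evans and Schulman, 1999) suggests the scale $\Delta^{-1/2}$. Practical constants and counterfactual queries are further open directions.

## Appendix A: Proofs

### A.1 Proof for Proposition 1

We first show that complex perturbations of $Z_B$ do not vanish. Fix $x$. Let $a_v=z_vh_v$ with complex $|z_v|\le1/(48\Delta\beta_0)$, so that $|a_v|\le1/(16\Delta)$. Write $Z_B=\mathbb E\prod_{v\in B}(1+a_v)$. We claim that $Z_B\ne0$ and
$$|Z_{B\cup v}/Z_B-1|\le1/(4\Delta)\qquad(v\notin B).\tag{2}$$

Induct on $|B|$. Expand the product and group the terms by the cluster containing $v$:
$$Z_{B\cup v}-Z_B=\sum_{C:\ v\in C\subseteq B\cup v}\mathbb E\Big[\prod_{y\in C}a_y\Big]\,Z_{B\setminus\bar C}.$$
Here $\bar C$ is $C$ with its bidirected neighbours. The expectation factorizes because $C$ and $B\setminus\bar C$ read disjoint sets of latents. By induction, $Z_B\neq0$ and
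$$|Z_{B\setminus\bar C}/Z_B|\le(1-\tfrac1{4\Delta})^{-(\Delta+1)|C|}\le2^{|C|}.$$
So the left side of (2) is at most $\sum_{j\ge1}(e\Delta)^{j-1}(8\Delta)^{-j}\le1/(4\Delta)$, proving the claim.

Thus $\log Z_B$ is holomorphic on the polydisc, with $|\log Z_B|\le|B|/(2\Delta)$. For nonempty $C$ define
$$\Phi_C=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\log Z_B .$$
This depends on $x$ only through $x_{C^+}$. It vanishes unless $C$ is a cluster, since otherwise $\log Z_B$ splits additively over two parts of $C$. It is bounded by $4^{|C|}/\Delta$, and it vanishes whenever $z_v=0$ for some $v\in C$. The Schwarz lemma in each variable gives, at $z=(1,\dots,1)$,
$$|\Phi_C|\le(192\Delta\beta_0)^{|C|}/\Delta\le\rho^{|C|}/\Delta.$$
Möbius inversion gives $\log Z_R=\sum_{C\subseteq R}\Phi_C$, and the proposition follows. ∎

### A.2 Proof for Theorem 1

The idea is that each layer removes more weighted mass than it creates. Allow complex arrays, and put
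$$\alpha=\frac1{24\Delta},\qquad \|\mathbf f\|_a=\max_z\sum_{I\ni z}\lambda^{a|I|}\|f_I\|.$$
We have $\lambda^{|C^+|}\le2^{|C|}$. Also, $z\in C^+$ only if $C$ contains $z$ or a child of $z$. So admissible arrays satisfy
$$\|\mathbf f\|_4\le\frac{\Delta+1}{\Delta}\sum_{j\ge1}(e\Delta)^{j-1}(16\rho)^j\le48\rho\le\alpha/6.\tag{3}$$

**Step 1: if $\|\mathbf f\|_2<\alpha$, the output is holomorphic in $\mathbf f$ and has $\|\cdot\|_1\le\alpha$.**

When the current vertex set is $R'$, give $I$ the weight $\omega(I)=\lambda^{|I|+|I\cap R'|}$. Then $\omega(I\cup J)\le\omega(I)\omega(J)$. We show that no layer increases the mass $\sum_{I\ni z}\omega(I)\|f_I\|$ at any vertex $z$. Initially each mass is below $\alpha$.

Consider the layer for $w$, and let $M_z=\sum_{I\in\mathcal I,\,I\ni z}\omega(I)\|f_I\|$. All members of $\mathcal I$ contain $w$, so their total mass is $M_w\le\alpha$. Deleting $w$ divides their weights by $\lambda$, and $E_w$ does not increase norms. The mass at $z$ therefore drops by at least $(1-1/\lambda)M_z\ge M_z/(3\Delta)$.

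It remains to bound the $N_I$. If $E_wH=0$, then
$$\log E_we^H=\log\Big(1+\sum_{j\ge2}E_wH^j/j!\Big).$$
This is a series of multilinear forms in $H$. Their norms are bounded by the coefficients of $\chi(t)=-\log(2+t-e^t)$, and $\chi'(t)\le2t$ on $[0,\frac12]$.

Substitute $H_B$ and expand. By inclusion–exclusion, $N_I$ is the sum of those terms whose arguments come from members of $\mathcal I$ with union exactly $I$. Such a union is a patch with maximum in $S$. If it contains $z$, then so does one of its members. Hence
$$\sum_{I\ni z}\omega(I)\|N_I\|\le2M_z\,\chi'(2M_w)\le8\alpha M_z=M_z/(3\Delta).$$
The mass does not increase, and all series converge absolutely. Since $\omega(I)\ge\lambda^{|I|}$ throughout, Step 1 follows.

This also proves the tail bound in (b). The first claim of (b) is immediate from Definition 2.

**Step 2: node sums and part (a).**

For $v\in S$ put $F_v=\sum_{y\in S_{\le v}}f_y$. Möbius inversion gives $\sum_{I\subseteq V_{\le v}}N_I=\log E_we^{F_v-E_wF_v}$. So the layer acts by
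$$F_v\ \longmapsto\ E_wF_v+\log E_we^{F_v-E_wF_v},\tag{4}$$
and it leaves node sums outside $S$ unchanged. In particular, on the ball $\|\mathbf f\|_2<\alpha$, the output node sums depend only on the input node sums.

Suppose $f_y=f_y^{R'}$ for all $y$ in the current set $R'$. By Proposition 1, $F_v=\log Z_{S_{\le v}}$. Since $w$ has no child in $S$ and $E_wh_w=0$, we have $E_wZ_{S_{\le v}}=Z_{S_{\le v}\setminus w}$. So (4) yields $f_y^{R'\setminus w}$ for $y\in S\setminus w$. For $y\in R'\setminus S$, Proposition 1 gives $f_y^{R'\setminus w}=f_y^{R'}$. Induction proves (a).

**Step 3: part (c).**

Let $\mathbf e=\mathbf g-\mathbf f$ and $\eta=\sum_y\mathbb E_P|e_y|$. We may assume $0<\eta<1$. By (3), $\|\mathbf e\|_4\le\alpha/3$.

For a configuration $x^0$, let $\mathrm{ev}_z$ substitute $x^0_z$ for $x_z$. Define
$$\nabla_B=\prod_{z\in B}(\mathrm{id}-\mathrm{ev}_z)\prod_{z\notin B}\mathrm{ev}_z,\qquad \mathcal T_t=\prod_z\big(t\,\mathrm{id}+(1-t)\,\mathrm{ev}_z\big)=\sum_Bt^{|B|}\nabla_B .$$
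Note that $\nabla_Be_I=0$ unless $B\subseteq I$, and that $\|\nabla_Be_I\|\le2^{|B|}\|e_I\|$.

On the ellipse $\Omega=\{t\in\mathbb C:|t|+|1-t|<\lambda\}$ we have $\|\mathcal T_te_I\|\le\lambda^{|I|}\|e_I\|$. So $\|\mathbf f+\mathcal T_t\mathbf e\|_2\le\alpha/2$. For fixed $x$, the function
$$\Psi(t)=\mathrm{Out}_v(\mathbf f+\mathcal T_t\mathbf e)(x)-\mathrm{Out}_v(\mathbf f)(x)$$
is therefore holomorphic on $\Omega$ and bounded by $2\alpha<1$. We want to bound $\Psi(1)$. We first bound $\Psi$ on the disc $|t|\le(\lambda-1)/4$, which lies in $\Omega$.

Fix an integer $\ell\ge0$. Call $(y,B)$ *small* if some patch of size at most $\ell$ with maximum $y$ contains $B$. For each small pair, move all pieces $t^{|B|}\nabla_Be_I$ with $\max I=y$ to one such patch, where they add up to $t^{|B|}\nabla_Be_y$. Leave the other pieces in place. The resulting array $\mathbf e^t$ has the same node sums as $\mathcal T_t\mathbf e$.

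The unmoved pieces sit on patches with $|I|>\ell$. At $I$ their total norm is at most $(1+2|t|)^{|I|}\|e_I\|\le\lambda^{|I|}\|e_I\|$. So they contribute at most $\lambda^{-\ell}\|\mathbf e\|_4$ to $\|\mathbf e^t\|_2$.

For the moved pieces, draw $x^0$ from $P$. Since $P$ is spread,
$$\mathbb E\|\nabla_Be_y\|\le\sum_{B'\subseteq B}\sum_x P(x_{V\setminus B'})\,|e_y(x)|\le(2\delta^{-\Delta-2})^{|B|}\,\mathbb E_P|e_y|.$$
Each $y$ belongs to at most $(2e\Delta)^{\ell}$ small pairs. So some $x^0$ gives, throughout the disc,
$$\|\mathbf e^t\|_2\le\zeta:=\lambda^{-\ell}+K_1^\ell\eta,$$
where $K_1>1$ depends only on $\Delta,\delta$. Taking $\ell=\lfloor\log(1/\eta)/(2\log K_1)\rfloor$ gives $\zeta\le K\eta^c$.

If $\zeta\le\alpha/2$, apply the Schwarz lemma to $\sigma\mapsto\mathrm{Out}_v(\mathbf f+\sigma\mathbf e^t)(x)-\mathrm{Out}_v(\mathbf f)(x)$ on $|\sigma|\le\alpha/(2\zeta)$. By Step 2 its value at $\sigma=1$ is $\Psi(t)$, so $|\Psi(t)|\le4\zeta$. If $\zeta>\alpha/2$, this bound is trivial.

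Finally we use the two-constants theorem. A holomorphic function bounded by $1$ on $\Omega$ and by $4\zeta$ on the disc is bounded by $(4\zeta)^\theta$ at $t=1$. Here $\theta>0$ depends only on the two domains, hence only on $\Delta$. This proves (c). ∎

### A.3 Proof for Theorem 2

We bound the errors of localization, regression and sampling in turn. By Hoeffding's inequality, $K\log(2|V'|)$ samples make the $\pi_v$ of step 1 valid with probability $0.95$. Condition on this. Outside $V'$, take $\pi_v$ to be the true marginal.

**Localization.** Freeze the variables outside $V'$ at arbitrary values. This gives a model $M'$ on $G[V']$, whose $\Phi_C$ are the original ones with frozen arguments.

The query $P(x_A\mid do(x_{T\cap V'}))$ is identifiable in $G[V']$. Indeed, a pair of counterexamples would extend to $G$ by adding independent coins. By Fact 1, the sequences in step 3 exist.

Since $k_v\ge(1-3\beta_0)\pi_v$, we may let each variable ignore its inputs independently with probability $1-3\beta_0$. Run both intervened models with the same randomness. A disagreement at $a\in A$ requires a directed path of $r$ vertices ending at $a$, all of which use their inputs. So the two queries differ by at most $|A|(3\beta_0\Delta)^r\le|A|2^{-r}$.

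**Regression.** Let $f=f_y^V$, and let $g$ be feasible in step 2. Both are bounded by $1$. Since $P(x_y\mid x_{<y})=\pi_ye^f$, the population loss of $g$ exceeds that of $f$ by
$$\mathbb E_P\big[e^{g-f}-1-(g-f)\big].$$
This lies between $\frac14\mathbb E_P(g-f)^2$ and $2\,\mathbb E_P(g-f)^2$. By Proposition 1, clusters of size above $s$ contribute at most $2^{-s}$ to $f$. So some feasible $g$ has excess loss at most $2\cdot4^{-s}$.

The parameters form a box of dimension at most $K^s$, on which the loss is bounded, convex and $K^s$-Lipschitz. Hoeffding's inequality over a grid makes the empirical loss uniformly accurate to $4^{-s}$. With $K^s\log(2|V_1|)$ samples, this holds for all $y\in V_1$ with probability $0.95$. Projected gradient descent minimizes the loss within $4^{-s}$ in $K^s$ iterations. The fitted $g_y$ thus satisfy $\mathbb E_P|g_y-f_y^V|=O(2^{-s})$.

**Layers.** Let $\mathbf f$ be the true array of $M'$. For $y\in V_1$ we have $\|f_y-f_y^V\|\le2\cdot2^{-s}$, because every cluster $C\ni y$ of size at most $s$ has $C^+\subseteq V'$.

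For the analysis, let $\mathbf g$ equal the fitted array on patches with maximum in $V_1$, and equal $\mathbf f$ elsewhere. It is admissible, and $\sum_y\mathbb E_P|f_y-g_y|=O(|V_1|2^{-s})$.

A patch of size at most $r$ that meets $V_0$ lies in $V_1$. By Theorem 1(b), step 3 therefore computes the truncation of $\mathrm{Out}_v(\mathbf g)$. Also $f_v^D=f_v^R$ for $v\in D$. So Theorem 1, applied to $M'$, gives
$$\|\hat f_v-f_v^R\|\le\varepsilon_1:=\lambda^{-r}+K(|V_1|2^{-s})^c\qquad(v\in R\cap V_0).$$

**Sampling.** The true conditionals (1) of $M'$ involve only variables in $R\cup T$. Changing $x_z$ changes the one at $v$, in total variation, by at most
$$c_{vz}=2\sum_{C\ni v,\ z\in C^+}\|\Phi_C\|.$$
Since $d(v,z)\le|C|$ and $|C^+|\le(\Delta+1)|C|$,
$$\sum_zc_{vz}2^{d(v,z)}\le3\sum_{j\ge1}j(e\Delta)^{j-1}(2\rho)^j\le\tfrac12.$$

Couple the sampler with (1) optimally, one vertex at a time. Let $p_v$ be the probability of disagreement at $v$. For $v\in R\cap V_0$ we have $p_v\le2\varepsilon_1+\sum_{z\in R_{<v}}c_{vz}p_z$. Induction gives
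$$p_v\le4\varepsilon_1+2^{d(v,A)-r},$$
a bound that is trivial outside $V_0$.

The total error is at most $|A|(4\varepsilon_1+2^{1-r})$. We have $|V_1|\le|A|(\Delta+1)^{2r}$. Choosing first $r$ and then $s$ of order $\log(|A|/\varepsilon)$ makes the error at most $\varepsilon$.

Step 3 applies at most $|V'|^2$ layers to at most $|V_1|K^r$ table entries. Each update costs $K^r$ operations, counting $\exp$ and $\log$ as single operations. All costs are polynomial in $|A|/\varepsilon$. ∎

### A.4 Proof for Theorem 3

We build reliable circuits from noisy gates, hide them inside an SCM, and arrange them along the napkin graph. All values are $\pm1$.

**Noisy layers.** A *gate* computes a Boolean function and flips the result independently with a fixed probability $p\in(0,10^{-3}]$. A *layer* now means a list of $m$ gates.

In a *majority layer*, gate $i$ takes the majority of positions $\sigma_1(i),\sigma_2(i),\sigma_3(i)$ of the previous layer. The $\sigma_j$ are fresh independent uniform permutations. In a *NAND layer*, gate $i$ takes the NAND of two such majorities from two input layers. A layer *encodes* $a$ if at most $m/30$ of its values differ from $a$. Its *value* is the sign of its sum, with ties broken by the first entry.

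**Lemma 1.** *For large $m$, with probability taken over wiring and noise, each of (i)–(iii) fails with probability at most $e^{-cm}$.*

*(i) If its inputs encode bits, a majority or NAND layer encodes the correct result.*

*(ii) Two states encoding the same bit become equal after $m$ majority layers with common wiring and noise.*

*(iii) Any state encodes a bit after $m\lceil\log m\rceil$ majority layers.*

*(iv) Suppose $m=2^h$ and the initial state in (iii) consists of the leaves of a complete binary tree of copying gates with input $+1$. Then the final state encodes $+1$ with probability at least $0.94$.*

*Proof.* Given the earlier layers, the inputs of any one gate are independent uniform picks. A transposition in one permutation affects at most two gates. By Azuma's inequality, the mean of a layer deviates from its conditional expectation by $t$ with probability at most $2e^{-cmt^2}$.

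(i) Each gate is wrong with probability at most $6/30^2+p<1/60$. Apply concentration.

(ii) Suppose both states encode $+1$ and differ in a fraction $q$ of positions. If a gate differs between the runs, then one of its inputs differs, and one of the other two is $-1$ in some run. This has probability at most $3q\cdot4/30\le q/2$. By (i), both runs keep encoding $+1$ except with probability $2me^{-cm}$. Outside that event, a difference survives with probability at most $m2^{-m}$.

(iii) Put $\theta=1-2p$. If a layer has mean $\mu\in[0,14/15]$, the next has expected mean $\theta(3\mu-\mu^3)/2\ge1.06\mu$. So its mean is at least $1.03\mu$, except with probability $2e^{-cm\mu^2}$. Starting from $\mu\ge K_0/\sqrt m$ with a large constant $K_0$, these failure probabilities sum to at most $0.01$. The state then encodes $+1$ within $O(\log m)$ layers. Negative means are symmetric.

From any state, the fresh noise gives $|\mu|\ge K_0/\sqrt m$ in the next layer with probability bounded below, by the Berry–Esseen theorem. So there are $\Omega(m)$ attempts, each succeeding with constant conditional probability. By (i), success persists.

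(iv) This is the Kesten–Stigum second-moment computation. The mean $\mu$ of the leaves has $\mathbb E\mu=\theta^{h+1}$. Two leaves whose last common ancestor has depth $j$ have expected product $\theta^{2(h-j)}$. Hence
$$\frac{\mathbb E\mu^2}{(\mathbb E\mu)^2}\le\sum_{j\ge0}(2\theta^2)^{-j-1}<1.01.$$
By Chebyshev's inequality, $\mu\ge\theta^{h+1}/2\ge K_0/\sqrt m$ with probability at least $0.96$. Continue as in (iii). ∎

**From gates to an SCM.** Let $b=\beta/3$, and let $k$ be the least odd integer above $14/b^2$. Below, every $\xi$ is an independent private sign of mean $b$.

Represent a gate with function $g$ by a block of $k$ observed variables. For a *public* gate each variable is $g\,\xi$. For a *hidden* gate each is $g\,\xi$ times its own latent fair sign, called its pad. Any reader of a block also reads its pads, removes them and takes the majority.

All readers thus obtain $g$ with one common flip. Its probability $p$ satisfies $0<p\le e^{-kb^2/2}<10^{-3}$, so this realizes the noisy gates exactly. The construction has three further properties.

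- Kernels take the values $(1\pm b)/2$. They are therefore at least $\frac13$ and have strength at most $\beta$.
- Bounded fan-in and fan-out give a diagram of degree $O(k)=O(\beta^{-2})$.
- Unpadded values do not depend on the pads. So the observed variables of hidden gates are independent fair signs, independent of all other observed variables.

**Construction.** Let $m=2^h$, and let $U_1,U_2$ be latent fair signs. Connect the following in series:

1. a copying tree with input $U_1U_2$, followed by $m\lceil\log m\rceil$ majority layers, the last of which has value $L$;
2. $m$ majority layers, the last called $W_1$;
3. one majority layer $W_2$;
4. $m$ majority layers, the last of which has first entry $\Gamma$.

Only $W_1$ and $W_2$ are public. Set $X=\xi_XU_1\Gamma$. In model $M_0$ set $Y=\xi_YU_2$. In model $M_1$ let $Y$ be $X$ times an independent sign of mean $\tau$, chosen below.

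The common diagram lets $Y$ read $X$ and $U_2$. It has $n=\Theta(m^2\log m)$ vertices. The two effects are $0$ and $\tau$.

**Identifiability.** The only observed parent of $Y$ is $X$, so by Fact 1 we must reach $\{Y\}$.

The variables of $W_2$ read no latents, so they are deletable. Once they are gone, parts 1 and 2 have no remaining children elsewhere and can be deleted in reverse order. This removes all bidirected neighbours of $Y$, since those lie in the root block. Now $X$ is deletable, and after it part 4 in reverse order.

**Indistinguishability.** Define an *ideal run* with the same noise, in which parts 2 and 4 each start from the constant state $L$. By Lemma 1(i)–(iii), the real and ideal runs have the same public variables and the same $\Gamma$, except with probability $e^{-cm}$.

All gate functions are odd. So in the ideal run,
$$L=U_1U_2L^+,\qquad \text{public variables}=L\cdot O^+,\qquad \Gamma=L\,\Gamma^+.$$
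For a fixed wiring, $L^+$, $O^+$ and $\Gamma^+$ depend only on the noise of part 1, of parts 2 and 3, and of part 4, respectively.

By Lemma 1(iv) and the proof of (i), $\Pr(L^+\Gamma^+=-1)\le0.06+\frac1{60}+o(1)\le0.08$. By Markov's inequality, we can fix a wiring for which this probability is at most $\frac14$ and the runs differ with probability at most $3e^{-cm}$. Put
$$\tau=b^2\,\mathbb E[L^+\Gamma^+]\in[b^2/2,\,b^2].$$
Then $\tau\ge\beta^2/18$, and $M_1$ is also a $(\Delta,\frac13,\beta)$-model.

In the ideal run, $(X,L)$ is uniform and independent of all the noise. In $M_0$,
$$XY=\xi_X\xi_YL^+\Gamma^+.$$
So $X$, $XY$ and the vector of public variables are independent, with $X$ fair and $\mathbb E[XY]=\tau$. The same holds in the ideal run of $M_1$.

The ideal observational laws therefore coincide, and $\mathrm{TV}(P_0,P_1)\le6e^{-cm}$. Since $m=\Theta(\sqrt{n/\log n})$, this is the stated bound.

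An estimator as in the theorem distinguishes the two models with advantage $\frac13$. With $N$ samples this requires $N\cdot\mathrm{TV}(P_0,P_1)\ge\frac13$. ∎

### A.5 Proofs for Theorem 4 and Corollary 1

We reuse the gates of A.4. The assumption yields a family $F_\kappa:\{\pm1\}^m\to\{\pm1\}$ with $m$-bit keys $\kappa$, computable in polynomial time, that polynomial-size oracle circuits cannot distinguish from a random function (Goldreich et al., 1986; Håstad et al., 1999). Take a polynomial-size NAND circuit of bounded fan-out for $(\kappa,L)\mapsto F_\kappa(L)$.

**Construction.** Build $m$ public stacks as in Lemma 1(iii), each starting from blocks of fair coins. By symmetry, their final values form a uniform string $L$.

Feed the stacks into two disjoint hidden copies of the circuit. In each copy, a NAND becomes a NAND layer and a key bit becomes a layer of constant gates. The key thus affects the kernels but not the diagram. End copy $j$ with $m$ majority layers, and let $\Gamma_j$ be the first entry of the last one.

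By Lemma 1, except with probability $e^{-cm}$,
$$\Gamma_j=F_\kappa(L)\,\Gamma_j^+\qquad(j=1,2),\tag{5}$$
where $\Gamma_j^+$ is the output of those last layers started from the constant state $+1$. As before, fix a wiring for which (5) fails with probability at most $3e^{-cm}$ over a uniform key and the noise, and for which $\tau=b^2\mathbb E[\Gamma_1^+\Gamma_2^+]\ge b^2/2$.

Let $X=\xi_X\Gamma_1$. In $M_0^\kappa$ let $Y=\xi_Y\Gamma_2$. In $M_1^\kappa$ let $Y$ be $X$ times an independent sign of mean $\tau$. Let $G_n$ be the common diagram, with $n=\mathrm{poly}(m)$.

The public variables $W$ are not descendants of $X$. Every back-door path from $X$ to $Y$ leaves the first copy through a public variable that is a non-collider on the path. So $W$ is a back-door set.

**Part (b).** Given an oracle $F$, we can simulate samples from either model, up to negligible rounding. Run the public stacks, define $\Gamma_j$ by (5) with $F$ in place of $F_\kappa$, and draw the variables of hidden gates uniformly.

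For $F=F_\kappa$ with a uniform key, polynomially many simulated samples are negligibly far from real ones.

For a random $F$, the strings $L$ in $N$ samples are distinct except with probability $N^22^{-m}$. Each $F(L)$ is then a fresh fair sign. In both models, $X$ is fair, $XY$ has mean $\tau$, and the two are independent of each other and of the remaining observations. The two simulations thus agree up to negligible error.

An estimator with error $\beta^2/40$ would separate the effects $0$ and $\tau\ge\beta^2/18$. One of the two simulations would then distinguish $F_\kappa$ from a random function, a contradiction.

**Part (a).** Let $P$ come from a model in the class, and $P'$ from any SCM with diagram $G_n$. Fix $x$, and write $q(w)=P(Y{=}1\mid do(x),w)$, with $q'$ defined likewise. The back-door property gives $P(w,x,Y{=}1)=P(w,x)q(w)$, and the same for $P'$. Hence
$$P(w,x)\,|q(w)-q'(w)|\le|P(w,x,1)-P'(w,x,1)|+|P(w,x)-P'(w,x)|.$$
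Since $P(x\mid w)\ge\frac13$, summing gives $\sum_wP(w)|q(w)-q'(w)|\le12\,\mathrm{TV}(P,P')$. Therefore
$$|\mathrm{ATE}-\mathrm{ATE}'|\le26\,\mathrm{TV}(P,P').\tag{6}$$

Models in the class have $O(n)$ table entries. Changing each by at most $\varepsilon/n$ changes the law by at most $\varepsilon$. So the class has an $\varepsilon$-net of size $(n/\varepsilon)^{O(n)}$. Minimum-distance selection from a net $\mathcal N$ attains total variation $O(\varepsilon)$ with $O(\varepsilon^{-2}\log|\mathcal N|)$ samples (Yatracos, 1985). Now apply (6) and rescale $\varepsilon$. ∎

**Corollary 1.** By (6), the ATE of such a fitted model is within $0.013\beta^2$ of the truth. Sampling the mutilated model estimates its ATE within $0.01\beta^2$ with probability $0.99$. The total error is below $\beta^2/40$, contradicting Theorem 4(b). ∎
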